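\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Lower Bounds on the Gradient Correction for\\ Proximal Subgradient Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shi and Yuan carried the inverse cubic rate of the smallest squared gradient norm from Nesterov's method to FISTA by putting the proximal subgradient $G_s$ in place of the gradient in a gradient-correction scheme. We study how much correction this substitution needs, for step sizes $0<s\le1/L$. In the high-resolution differential equation, any correction coefficient $\beta>0$ is enough for a true gradient. For $G_s$ and each $0\le\beta\le\frac12s\sqrt L\max\{\frac45,1-\frac12\sqrt{sL}\}$, we construct a strongly convex composite problem in $\R^5$ on which the solution diverges exponentially. Conversely, for $\beta>s\sqrt{L/(4-2sL)}$, a Lyapunov function with memory gives the inverse square rate of the objective and the inverse cubic rate on every convex composite problem with a minimizer. The critical coefficient is therefore $(\frac12+o(1))s\sqrt L$ as $sL\to0$. For FISTA with its correction multiplied by $b\in[0,1]$, both rates hold if $2b-1>sL$, and there is an exponentially divergent example if $2b-1\le sL/(1+8(sL)^{1/3})$. The bounds match to leading order as $sL\to0$, and a gap remains at each fixed step size.
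\end{abstract}

\section{Introduction}

Large convex problems are usually solved by first-order methods with momentum, and differential equations have become a standard way to understand these methods. For a smooth convex function $f$, Nesterov's accelerated gradient method (\texttt{NAG}) is modeled in~\cite{SBC} by
\begin{equation}\label{eq:low}
\ddot Y+\frac{r+1}{t}\dot Y+\nabla f(Y)=0,\qquad r\ge2,
\end{equation}
along which the objective error is $O(1/t^2)$. The high-resolution equation of~\cite{SDJS} also contains a \emph{gradient correction} $\beta\frac{d}{dt}\nabla f(Y)$, with $\beta=\sqrt s$ for the step size $s$. This term makes the smallest squared gradient norm decay at an inverse cubic rate, and any $\beta>0$ will do~\cite{APR,SDJS}.

\paragraph{Composite optimization}
Now let $\Phi=f+g$, where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex. The proximal step and the proximal subgradient are
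\[
P_s(y)=\operatorname*{arg\,min}_x\Big\{g(x)+\frac1{2s}\|x-y+s\nabla f(y)\|^2\Big\},\qquad G_s(y)=\frac{y-P_s(y)}s.
\]
FISTA~\cite{BT}, in the form studied by Li, Shi and Yuan~\cite{LSY}, is the case $b=1$ of
\begin{equation}\label{eq:scheme}
y_{k+1}=y_k-sG_s(y_k)+\frac{k}{k+r+1}\Big[y_k-y_{k-1}-bs\big(G_s(y_k)-G_s(y_{k-1})\big)\Big],\qquad k\ge0,
\end{equation}
with output $x_{k+1}=P_s(y_k)$. They prove $\min_{i\le k}\|G_s(y_i)\|^2=o(1/k^3)$ for $s<1/L$. Their gradient-correction representation~\cite[Section 5.1]{LSY} is a finite-difference scheme, with time step $\sqrt s$, for the case $\beta=\sqrt s$ of
\[
\ddot Y+\frac{r+1}t\dot Y+\beta\frac d{dt}G_s(Y)+\Big(1+\frac{(r+1)\beta}t\Big)G_s(Y)=0.
\]
We write this equation in phase space, starting at a time $t_0>0$:
\begin{equation}\label{eq:ode}
\dot Y=V-\beta G_s(Y),\qquad \dot V=-\frac{r+1}tV-G_s(Y),\qquad Y(t_0)=y_0,\quad V(t_0)=0.
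\end{equation}

The results of~\cite{LSY} suggest that $G_s$ can replace $\nabla f$ throughout the high-resolution framework. If so, their rates would extend to~\eqref{eq:ode} for every $\beta>0$. We show that this extension is false, and we determine to leading order how far the correction can be reduced, in both~\eqref{eq:ode} and~\eqref{eq:scheme}.

\subsection{Key observation}

Put $u=\nabla f(Y)$ and $G=G_s(Y)$, and let $\varphi$ be the forward--backward envelope of~\cite{PSB} along the solution; see~\eqref{eq:phi}. Then
\[
\frac d{dt}\Big(\varphi+\frac12\|V\|^2\Big)=-\frac{r+1}t\|V\|^2\ \underbrace{-\ \beta\|G\|^2}_{\mathbf I}\ \underbrace{-\ s\inner{G,\dot u}}_{\mathbf{II}}.
\]
If $g=0$, then $G=u$ and $\mathbf{II}$ is a total derivative. In general, $\mathbf{II}$ can supply energy around a closed curve. The friction vanishes as $t\to\infty$, so only $\mathbf I$ can offset this supply. Informally, the balance works as follows.

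\begin{itemize}
\item[(i)] Let $Y$ rotate quickly in one plane and slowly in another, with a unit component of $G$ in each. In the fast plane take $\dot u\approx-\kappa G$, so that $\mathbf I+\mathbf{II}\approx-2\beta+s\kappa$. Smoothness of $f$ requires $\|\dot u\|^2\le L\inner{\dot u,\dot Y}$. The slow plane, with $u\approx G$, contributes about $1$ to $\inner{\dot u,\dot Y}$ and almost nothing to $\|\dot u\|^2$. This permits $\kappa\approx\sqrt L$, and the energy grows when $\beta<s\sqrt L/2$.
\item[(ii)] To show that essentially nothing worse can happen, we use the convexity of $g$ over long time intervals. We compare $g$ with an exponential average of its past tangent planes and add the difference to the Lyapunov function.
\end{itemize}

\subsection{Overview of contributions}

Throughout the paper, $0<s\le1/L$ and $r\ge2$.

\paragraph{Gradient correction in the differential equation}
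Define
\begin{equation}\label{eq:beta}
\beta_-=\frac{s\sqrt L}2\max\Big\{\frac45,\,1-\frac{\sqrt{sL}}2\Big\},\qquad
\beta_+=\frac{s\sqrt L}{\sqrt{4-2sL}}.
\end{equation}
For each $0\le\beta\le\beta_-$, Theorem~\ref{thm:ode} gives a problem in $\R^5$ on which~\eqref{eq:ode} diverges exponentially. Both $f$ and $g$ are smooth and strongly convex, so the cause is the splitting itself. In particular,~\eqref{eq:low} with $G_s$ in place of $\nabla f$ can diverge for every fixed $s$. For $\beta>\beta_+$, the inverse square and inverse cubic rates hold on all convex composite problems with a minimizer. The ratio $\beta_+/\beta_-$ is less than $1.77$ and tends to $1$ as $sL\to0$.

\paragraph{Gradient correction in FISTA}
Define
\begin{equation}\label{eq:b}
b_-=\frac12+\frac{sL}{2\,(1+8(sL)^{1/3})},\qquad b_+=\frac12+\frac{sL}2.
\end{equation}
The argument of~\cite{LSY} extends to $b_+<b\le1$, with their factor $1-sL$ replaced by $2b-1-sL$. For each $0\le b\le b_-$ there is an exponentially divergent example in $\R^5$ (Theorem~\ref{thm:scheme}). Thus the term $sL$ in this condition, which comes from the pivotal inequality of~\cite{LSY}, cannot be replaced by $c\,sL$ for any constant $c<1$.

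\subsection{Notations and organization}

We write $\F^0(\R^d)$ for the finite convex functions on $\R^d$ and $\F_L^1(\R^d)$ for those with an $L$-Lipschitz gradient. A minimizer of $\Phi$ is denoted by $x^\star$. The map $P_s$ is nonexpansive and fixes $x^\star$. Hence $G_s$ is $(2/s)$-Lipschitz, and~\eqref{eq:ode} has a unique global $C^1$ solution. The Moreau envelope $h_\ell(z)=\min_x\{h(x)+\|x-z\|^2/(2\ell)\}$ of a convex function $h$ lies in $\F^1_{1/\ell}$, and $\nabla h_\ell(x+\ell q)=q$ whenever $q\in\partial h(x)$.

For given parameters, we say that~\eqref{eq:ode} \emph{has a divergent example} if there are a strongly convex $f\in\F_L^1(\R^5)$, a strongly convex $g$ with Lipschitz gradient, a point $y_0$ and constants $c,\lambda>0$ such that
\begin{equation}\label{eq:div}
\|G_s(Y(t))\|\ge ce^{\lambda t}\ \text{ for all } t\ge t_0,\qquad \Phi(P_s(Y(t)))\to\infty.
\end{equation}
The example may depend on all the parameters. For~\eqref{eq:scheme} we use the same definition with $t=k$, $t_0=0$ and $Y(k)=y_k$.

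Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:criterion} reduces divergence to the positivity of two trigonometric polynomials. Sections~\ref{sec:ode} and~\ref{sec:scheme} treat the equation and the algorithm, and Section~\ref{sec:end} discusses what remains open.

\section{Related works}\label{sec:related}

For smooth functions, the gradient correction is also known as Hessian-driven damping~\cite{APR}. The family~\eqref{eq:scheme} with $g=0$ comes from~\cite[Section 5]{SDJS}, where both rates are proved for $b>1/2$ and sufficiently small $s$. Worst-case bounds on the smallest gradient or proximal subgradient are studied in~\cite{KF,Du}. The optimized composite methods of~\cite{JDR,BA} change the proximal parameter from step to step, so they do not use a fixed map $G_s$.

The closest work on differential equations driven by $G_s$ is that of Ozaslan and Jovanovi\'c~\cite{OJ}, who study an implicit-velocity form. They prove the rate $O(1/t^2)$ for quadratic $f$. In that case $G_s$ is the gradient of a convex function in a fixed metric~\cite{PSB}. For nonquadratic $f$ they assume strong convexity and a step size that shrinks as the condition number grows. Theorem~\ref{thm:ode}(b) needs neither assumption. Second-order forward--backward systems with friction bounded away from zero are treated in~\cite{AM,BC}. For general cocoercive operators, Attouch and Maing\'e~\cite{AM} show by a rotation example that weak friction causes instability. That example is built from a skew operator, while ours must come from two convex functions. We know of no earlier lower bound on the correction that $G_s$ requires.

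Our proofs borrow several ideas. Recovering a function from prescribed points and slopes follows Rockafellar~\cite{Roc} and Taylor, Hendrickx and Glineur~\cite{THG}. Cyclic counterexamples to the heavy-ball method appear in~\cite{LRP}, and rotating ones in~\cite{GTD}; here two frequencies are divided between two functions. The exponential average in Section~\ref{sec:upper} is a time-domain form of a Zames--Falb multiplier~\cite{ZF,LRP}.

\section{A divergence criterion for composite optimization}\label{sec:criterion}

We will prescribe the trajectory first and recover $f$ and $g$ afterwards. For a family of points $p(t)$, slopes $q(t)$ and values $\psi(t)$, put
\begin{align*}
S(t,t')&=\psi(t')-\psi(t)-\inner{q(t),p(t')-p(t)},\\
\Omega(t,t')&=\|p(t')-p(t)\|^2+\|q(t')-q(t)\|^2.
\end{align*}

\begin{lemma}\label{lem:interp}
Suppose that $S\ge\nu\Omega$ for all pairs of indices, where $\nu>0$. Then for each $\ell\ge0$ there is a strongly convex $F\in\F^1_{1/(\ell+\nu)}$ with $\nabla F(p(t)+\ell q(t))=q(t)$ for all $t$.
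\end{lemma}

\begin{proof}
Replace $p$ by $\tilde p=p-\nu q$ and $\psi$ by $\tilde\psi=\psi-\frac\nu2\|q\|^2$. The new quantities satisfy $\tilde S=S-\frac\nu2\|q(t')-q(t)\|^2\ge\mu\tilde\Omega$ for some $\mu>0$. Let
\[
h(x)=\sup_t\Big\{\tilde\psi(t)+\inner{q(t),x-\tilde p(t)}+\frac\mu2\|x-\tilde p(t)\|^2\Big\}.
\]
Fix $t'$ and write $x=\tilde p(t')+v$. The term with index $t$ is at most
\[
\tilde\psi(t')-\mu\|q(t)-q(t')\|^2+\inner{q(t),v}+\mu\|v\|^2,
\]
which is bounded above in $t$. So $h$ is finite and strongly convex. For $v=0$ the supremum is attained at $t=t'$, and hence $q(t')\in\partial h(\tilde p(t'))$. Take $F=h_{\ell+\nu}$. It is strongly convex because its conjugate $h^*+\frac{\ell+\nu}2\|\cdot\|^2$ has a Lipschitz gradient.
\end{proof}

Multiplying $f$ and $g$ by $s$, and dividing continuous time by $\sqrt s$, turns $(s,L,\beta,b)$ into $(1,sL,\beta/\sqrt s,b)$. \emph{In all constructions of examples we therefore take $s=1$ and $0<L\le1$.} Without friction, the response of $Y$ to the input $G=e^{\zeta t}$ is $\Y(\zeta)e^{\zeta t}$, where
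\[
\Y(\zeta)=-\frac{1+\beta\zeta}{\zeta^2}\ \text{ for \eqref{eq:ode}},\qquad
\Y(\zeta)=-\frac{1+b(1-e^{-\zeta})}{e^\zeta-2+e^{-\zeta}}\ \text{ for \eqref{eq:scheme}}.
\]
For $j=0,1$, take frequencies $\omega_j$, weights $\rho_j>0$ and numbers $U_j\in\mathbb C$. With $\zeta_j=\lambda+i\omega_j$, define
\[
\Pi_j^f=\rho_j\bar U_j\Big(\Y(\zeta_j)-\frac{U_j}L\Big),\qquad
\Pi_j^g=\rho_j(1-\bar U_j)\big(\Y(\zeta_j)-1\big).
\]
For either superscript, let $M=\Re(\Pi_0+\Pi_1)$ and
\begin{equation}\label{eq:Sigma}
\Sigma(\theta)=\Re\sum_{j}\Pi_j(1-e^{-i\omega_j\theta})
=\sum_j\big[\Re\Pi_j\,(1-\cos\omega_j\theta)-\Im\Pi_j\,\sin\omega_j\theta\big].
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $\lambda>0$ and $M^f,M^g>0$. If $\Sigma^f,\Sigma^g\ge0$ on $\R$ in the case of~\eqref{eq:ode}, or on $\mathbb Z$ in the case of~\eqref{eq:scheme}, then there is a divergent example.
\end{lemma}

\begin{proof}
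We identify $\R^4$ with $\mathbb C^2$ and proceed in three steps.

\medskip\noindent\textbf{(1) The trajectory.}
In continuous time let $\chi$ be smooth, equal to $0$ on $[t_0,t_0+1]$ and to $1$ after $t_0+2$. In discrete time let $\chi=1$. Prescribe
\[
G_j(t)=\chi(t)\sqrt{\rho_j}\,e^{\zeta_jt},\qquad u_j(t)=U_jG_j(t).
\]
Let $Y$ solve~\eqref{eq:ode} or~\eqref{eq:scheme} from $y_0=0$, with $G(t)$ in place of $G_s(Y(t))$. Put $Y_j^\infty(t)=\sqrt{\rho_j}\,\Y(\zeta_j)e^{\zeta_jt}$. In continuous time, integration by parts gives
\[
V_j(t)=-t^{-r-1}\int_{t_0}^t\tau^{r+1}G_j(\tau)\,d\tau=-\frac{G_j(t)}{\zeta_j}+o(e^{\lambda t}),
\]
so $\dot Y=\dot Y^\infty+o(e^{\lambda t})$. In discrete time, the sequence $e^{-\zeta_jk}(Y_j(k+1)-Y_j(k))$ obeys a first-order affine recursion with convergent coefficients. Its multiplier tends to $e^{-\zeta_j}$, which has modulus less than $1$. It therefore converges to the fixed point of the limiting recursion, and summation gives $Y=Y^\infty+o(e^{\lambda k})$.

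\medskip\noindent\textbf{(2) Convexity at late times.}
Consider the two families
\[
(p^f,q^f)=(Y-u/L,\,u),\qquad (p^g,q^g)=(Y-G,\,G-u).
\]
The argument is the same for both. Let $(p^\infty,q^\infty)$ be the family obtained with $Y^\infty$ and $\chi=1$, and give it the values $\psi^\infty(t)=\frac M2e^{2\lambda t}$. Put $\delta=|e^{\lambda t'}-e^{\lambda t}|$. Since $\inner{q^\infty(t),p^\infty(t')}=e^{\lambda(t+t')}(M-\Sigma(t-t'))$, we have
\[
S^\infty(t,t')=\frac M2\delta^2+e^{\lambda(t+t')}\Sigma(t-t')\ge\frac M2\delta^2.
\]
We now choose $\psi$ so that $S-S^\infty=o(\delta^2)$ as $\max\{t,t'\}\to\infty$, uniformly in the smaller index.

In discrete time take $\psi=\psi^\infty$. The estimate follows from step (1), because $\delta\ge(1-e^{-\lambda})e^{\lambda\max\{t,t'\}}$ for $t\ne t'$.

In continuous time take $\dot\psi=\inner{q,\dot p}$. The function $\Sigma$ has a minimum at $0$, so $\sum_j\omega_j\Im\Pi_j=0$. This gives $\dot\psi^\infty=\inner{q^\infty,\dot p^\infty}$ as well. Hence the formula
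\begin{equation}\label{eq:double}
S(t,t')=\int_t^{t'}\!\!\int_t^\tau\inner{\dot q(\tau'),\dot p(\tau)}\,d\tau'\,d\tau
\end{equation}
holds for both $S$ and $S^\infty$. The derivatives involved are $O(e^{\lambda\tau})$, while $\dot p-\dot p^\infty$ and $\dot q-\dot q^\infty$ are $o(e^{\lambda\tau})$. The integral between $t$ and $t'$ of a continuous $o(e^{\lambda\tau})$ function is $o(\delta)$, with the required uniformity. This proves the estimate.

In both cases $\Omega=O(\delta^2)$. So there are $\nu>0$ and $T\ge t_0+2$, an integer in discrete time, such that both families satisfy $S\ge\nu\Omega$ whenever $\max\{t,t'\}\ge T$.

\medskip\noindent\textbf{(3) A fifth coordinate for early times.}
Consider the scalar problem $f=g=\varepsilon y^2/2$ with $0<\varepsilon<L$. Its proximal subgradient is $\varepsilon'y$, where $\varepsilon'=2\varepsilon/(1+\varepsilon)$. Let $y(t)$ be its trajectory from $1$. For small $\varepsilon$ we have $y>0$ up to time $T$. In continuous time, the formula for $V$ then gives $\dot y<0$ on $(t_0,T]$. In discrete time,
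\[
y(k+1)-y(k)=\frac{k(1-b\varepsilon')}{k+r+1}\big(y(k)-y(k-1)\big)-\varepsilon'y(k)<0\qquad(k<T)
\]
by induction. It follows that
\begin{equation}\label{eq:early}
|S(t,t')|+\Omega(t,t')\le C|y(t')-y(t)|^2\qquad(t,t'\le T).
\end{equation}
Indeed, in discrete time there are finitely many pairs. In continuous time the left side is $O(|t'-t|^2)$ by~\eqref{eq:double}, and it vanishes if $t,t'\le t_0+1$. For the remaining pairs, $|y(t')-y(t)|\ge c|t'-t|$.

Append $Ky(t)$ to $Y(t)$, and append the corresponding scalar values to $u$ and $G$. In each family the new coordinate is $(p,q)=(c_1Ky,c_2Ky)$ with $c_1,c_2>0$, and we add $\frac12c_1c_2K^2y^2$ to $\psi$. Then $S$ and $\Omega$ increase by
\[
\tfrac12c_1c_2K^2|y(t')-y(t)|^2\qquad\text{and}\qquad(c_1^2+c_2^2)K^2|y(t')-y(t)|^2.
\]
For large $K$, step (2) and~\eqref{eq:early} give $S\ge\nu'\Omega$ for all pairs, with $\nu'>0$.

Apply Lemma~\ref{lem:interp} with $\ell=1/L$ to the first family and with $\ell=0$ to the second. We obtain $f$ and $g$ of the required classes, with $\nabla f(Y)=u$ and $\nabla g(Y-G)=G-u$. These identities say that $P_1(Y)=Y-G$. Thus $G$ is the proximal subgradient along $Y$, and $Y$ is the true trajectory from $(0,0,0,0,K)$. The fifth coordinate of $G$ is positive up to time $T$, and the others grow like $e^{\lambda t}$. Finally, $M^g>0$ forces some $U_j\ne1$, so $\|\nabla g(P_1(Y))\|\to\infty$. Hence $\|P_1(Y)\|\to\infty$, and strong convexity completes the proof of~\eqref{eq:div}.
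\end{proof}

\section{Gradient correction in the differential equation}\label{sec:ode}

With $\beta_\pm$ as in~\eqref{eq:beta}, our main result is the following.

\begin{theorem}\label{thm:ode}
Let $0<s\le1/L$, $r\ge2$ and $t_0>0$.
\begin{itemize}
\item[(a)] If $0\le\beta\le\beta_-$, then~\eqref{eq:ode} has a divergent example.
\item[(b)] If $\beta>\beta_+$, there is $C=C(s,L,\beta,r,t_0)$ with the following property. For all $f\in\F_L^1(\R^d)$ and $g\in\F^0(\R^d)$ whose sum has a minimizer $x^\star$, the solution of~\eqref{eq:ode} satisfies
\[
\Phi(P_s(Y(t)))-\Phi(x^\star)\le\frac{C\|y_0-x^\star\|^2}{t^2},\qquad
\int_{t_0}^\infty t^2\|G_s(Y(t))\|^2dt\le C\|y_0-x^\star\|^2.
\]
In particular, $\min_{t_0\le\tau\le t}\|G_s(Y(\tau))\|^2=o(1/t^3)$.
\end{itemize}
\end{theorem}

\subsection{The divergent example}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:ode}(a)]
Let $s=1$. We verify the hypotheses of Lemma~\ref{lem:criterion}.

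\medskip\noindent\textbf{(1) A numerical inequality.}
Put
\[
K^f=\max\Big\{0,\frac{4\beta^2}L-2\beta^2-\frac L4\Big\}+\frac{2\beta}3\Big(2-\frac L2\Big),\qquad
K^g=2\beta^2+\frac{2\beta}3\Big(1-\frac L2\Big).
\]
We claim that $K^f+K^g<1$. Writing $x=\sqrt L\in(0,1]$ and $\beta=\vartheta x/2$, we have
\[
K^f+K^g=\max\Big\{\frac{\vartheta^2x^2}2,\ \vartheta^2-\frac{x^2}4\Big\}+\vartheta\Big(x-\frac{x^3}3\Big),
\]
which increases with $\vartheta$. At $\vartheta=1-x/2$ it is at most $\vartheta^2+\vartheta x=1-x^2/4$. At $\vartheta=4/5$ the first branch is at most $\frac8{25}+\frac8{15}<1$. Since $x-x^3/3<x/2+1/4$, the second branch is less than $\frac{21}{25}+\frac{2x}5-\frac{x^2}4\le1$. This proves the claim. Fix $\alpha^f>K^f$ and $\alpha^g>K^g$ with $\alpha^f+\alpha^g=1$.

\medskip\noindent\textbf{(2) The two rotations.}
For an integer $N\ge2$ take
\[
\omega_0=\epsilon=\frac1N,\quad\omega_1=1,\quad\rho_0=\rho_1=1,\quad
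\bar U_0=\alpha^f+i\epsilon\eta,\quad\bar U_1=\frac L2-i\kappa.
\]
We determine the real numbers $\eta,\kappa$ by
\begin{equation}\label{eq:work}
\epsilon\Im\Pi_0^f+\Im\Pi_1^f=0,\qquad\epsilon\Im\Pi_0^g+\Im\Pi_1^g=0.
\end{equation}
This system is linear in $(\eta,\kappa)$, with coefficients continuous in $\lambda$. At $\lambda=0$ we have $\Y(i\omega)=(1+i\beta\omega)/\omega^2$, and the system reads
\[
\kappa=\Big(\alpha^f+\frac L2\Big)\beta+\eta,\qquad(1-\epsilon^2)\eta=\Big(\alpha^g+1-\frac L2\Big)\beta.
\]
It is nonsingular, so its solution is continuous near $\lambda=0$. By~\eqref{eq:work}, for either superscript,
\begin{equation}\label{eq:Sigma2}
\Sigma(\theta)=\Re\Pi_0\,(1-\cos\epsilon\theta)+\Re\Pi_1\,(1-\cos\theta)+\Im\Pi_1\Big(\frac{\sin\epsilon\theta}\epsilon-\sin\theta\Big).
\end{equation}

\medskip\noindent\textbf{(3) Positivity.}
First let $\lambda=0$ and $N\to\infty$. Then $\kappa\to2\beta$ and $\epsilon^2\Re\Pi_0\to\alpha$ for either superscript, and
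\[
\Pi_1^f\to\frac L4+2\beta^2-\frac{4\beta^2}L-i\beta\Big(2-\frac L2\Big),\qquad
\Pi_1^g\to-2\beta^2+i\beta\Big(1-\frac L2\Big).
\]
Recall that $0\le1-\cos\theta\le\theta^2/2$ and $|\theta-\sin\theta|\le\theta^2/\pi\le\theta^2/3$. Hence $\Sigma(\theta)/\theta^2$ converges, uniformly on bounded sets, to a function that is at least $(\alpha-K)/2>0$.

For $|\theta|\le\pi N$ and large $N$, the first term of~\eqref{eq:Sigma2} is at least $\alpha\theta^2/\pi^2$. The other two are $O(1+|\theta|)$, uniformly in $N$. So the first term dominates outside a bounded set that does not depend on $N$. We can therefore fix $N$ and $c>0$ such that $\Sigma^f(\theta),\Sigma^g(\theta)\ge c\theta^2$ for $|\theta|\le\pi N$.

Each of the three functions of $\theta$ in~\eqref{eq:Sigma2} is $O(\theta^2)$, and their coefficients are continuous in $\lambda$. The bound thus persists, with $c/2$, for some $\lambda>0$. Since $\Sigma$ has period $2\pi N$ and mean value $M$, we obtain $\Sigma\ge0$ on $\R$ and $M>0$.
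\end{proof}

\subsection{The Lyapunov function with memory}\label{sec:upper}

Along a solution of~\eqref{eq:ode}, write
\[
u=\nabla f(Y),\quad G=G_s(Y),\quad X=P_s(Y),\quad z=Y-su,\quad\gamma=G-u=\nabla g_s(z)\in\partial g(X).
\]
These functions of $t$ are locally Lipschitz, and derivatives are understood almost everywhere. Cocoercivity of $\nabla f$ gives $\inner{\dot u,\dot Y}\ge\|\dot u\|^2/L$. The forward--backward envelope, shifted by the optimal value, is
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi&=f(Y)-\frac s2\|u\|^2+g_s(z)-\Phi(x^\star)\\
&=f(Y)+g(X)-s\inner{u,G}+\frac s2\|G\|^2-\Phi(x^\star).
\end{aligned}
\end{equation}
Differentiate the first line, and apply smoothness and convexity to the second. This gives
\begin{equation}\label{eq:phi2}
\dot\varphi=\inner{G,\dot Y-s\dot u},\qquad0\le\Phi(X)-\Phi(x^\star)\le\varphi\le\inner{G,Y-x^\star}.
\end{equation}

The condition $\beta>\beta_+$ means $sL(s+2\beta^2)<4\beta^2$. We may therefore fix $a\in(0,\beta)$ such that
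\begin{equation}\label{eq:a}
sLQ<4a^2,\qquad\text{where }Q=s+a\beta+a^2.
\end{equation}
We average the tangent planes of $g$ by
\[
s\dot w=a(\gamma-w),\qquad s\dot\ell=a\big(\inner{\gamma,X}-g(X)-\ell\big),
\]
starting from $w=\gamma$ and $\ell=\inner{\gamma,X}-g(X)$ at $t_0$. The affine function $\inner{w,\cdot}-\ell$ is an average of minorants of $g$, so $D:=g(X)-\inner{w,X}+\ell\ge0$. Split $G=m+n$ with $m=u+w$ and $n=\gamma-w$, and put
\[
B=D+\frac s2\|n\|^2,\qquad H=\frac{a^2}sB-a\inner{m,V}+\frac{s+a\beta}2\|m\|^2.
\]
With $A=t(t+r\beta)$ and $Z=tV+r(Y-x^\star)$, the Lyapunov function is
\begin{equation}\label{eq:lyap}
\E(t)=A(\varphi+H)+\frac12\|Z\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ode}(b)]
The positive constants $c,C,T$ below depend only on $s,L,\beta,r,t_0$ and may change from line to line.

\medskip\noindent\textbf{(1) The derivative.}
We have $\dot Z=-(t+r\beta)G$ and $\dot A\le r(t+r\beta)$. Together with~\eqref{eq:phi2}, this yields
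\begin{equation}\label{eq:E0}
\frac d{dt}\Big(A\varphi+\frac12\|Z\|^2\Big)\le-A\big(\beta\|G\|^2+s\inner{G,\dot u}\big).
\end{equation}
Next, $B=g_s(z)-\inner{w,z}+\frac s2\|w\|^2+\ell$. Using $z-sw=X+sn$ and $s\dot m=s\dot u+an$, we obtain
\begin{equation}\label{eq:B}
\dot B=\inner{n,\dot z}-a\|n\|^2-\frac asD=\inner{n,\dot Y-s\dot m}-\frac asD.
\end{equation}
We also have
\[
\frac as\inner{n,\dot Y}=\inner{\dot m,V-\beta G}-\inner{\dot u,\dot Y},\qquad
s\inner{G,\dot u}=s\inner{G,\dot m}-a\inner{G,n}.
\]
Substituting these three identities gives
\[
\dot H-s\inner{G,\dot u}=a\|G\|^2\ \underbrace{-\ Q\inner{n,\dot m}-a\inner{\dot u,\dot Y}}_{\mathbf J}\ -\frac{a^3}{s^2}D+\frac{a(r+1)}t\inner{m,V}.
\]
By cocoercivity and completion of the square,
\[
\mathbf J\le-\frac{aQ}s\|n\|^2-Q\inner{n,\dot u}-\frac aL\|\dot u\|^2\le-Q\Big(\frac as-\frac{LQ}{4a}\Big)\|n\|^2.
\]
The last bracket is positive by~\eqref{eq:a}. Let $W=\|G\|^2+\|n\|^2+D$, so that $\|m\|^2\le2W$ and $|H|\le C(W+\sqrt W\|V\|)$. Since $a<\beta$, adding~\eqref{eq:E0} gives
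\[
\dot\E\le-cAW+\dot AH+\frac{a(r+1)A}t\inner{m,V}\le-ct^2W+CtW+Ct\sqrt W\|V\|.
\]
For $T$ large enough, Young's inequality now shows
\begin{equation}\label{eq:dE}
\dot\E\le-ct^2W+C\|V\|^2\qquad(t\ge T).
\end{equation}

\medskip\noindent\textbf{(2) A lower bound for $\E$.}
Add the inequalities $f(x^\star)\ge f(Y)-\inner{u,Y-x^\star}$ and $g(x^\star)\ge g(X)-D-\inner{w,X-x^\star}$. By~\eqref{eq:phi}, the result is
\[
0\le\varphi\le\inner{m,Y-x^\star}+B-\frac s2\|m\|^2.
\]
In particular, $\inner{m,Y-x^\star}\ge-B$. Substituting $tV=Z-r(Y-x^\star)$ into $H$, we get for $t\ge rs/a$
\[
H\ge a\Big(\frac as-\frac rt\Big)B-\frac at\inner{m,Z}+\frac{s+a\beta}2\|m\|^2\ge-\frac{a^2\|Z\|^2}{2(s+a\beta)t^2}.
\]
Since $a^2<s+a\beta$ and $A/t^2\to1$, we can enlarge $T$ so that
\begin{equation}\label{eq:Elow}
\E\ge A\varphi+c\|Z\|^2\qquad(t\ge T).
\end{equation}

\medskip\noindent\textbf{(3) The rates.}
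Let $\bar Z(t)=\max_{[t_0,t]}\|Z\|$. As $\inner{G,Y-x^\star}\ge0$, we have
\[
\frac d{dt}\big(t^r\|Y-x^\star\|^2\big)\le t^{r-1}\big(2\inner{Y-x^\star,Z}-r\|Y-x^\star\|^2\big)\le\frac{t^{r-1}}r\|Z\|^2.
\]
Because $Z(t_0)=r(y_0-x^\star)$, integration gives $r\|Y-x^\star\|\le\bar Z$. Hence $\|V\|\le2\bar Z/t$.

Put $R=\|y_0-x^\star\|$. On $[t_0,T]$, Lipschitz continuity and Gr\"onwall's inequality bound the norms of $Y-x^\star$, $V$, $G$, $\dot z$, $\dot\gamma$ and $n$ by $CR$. Then~\eqref{eq:phi2},~\eqref{eq:B} and $B(t_0)=0$ bound $\varphi$, $B$ and $\E$ there by $CR^2$. For $t\ge T$,~\eqref{eq:dE} and~\eqref{eq:Elow} imply
\[
\bar Z(t)^2\le CR^2+C\int_T^t\frac{\bar Z(\tau)^2}{\tau^2}\,d\tau,
\]
so $\bar Z\le CR$ by Gr\"onwall's inequality. Integrating~\eqref{eq:dE} once more bounds both $A\varphi$ and $\int t^2\|G\|^2dt$ by $CR^2$. The last assertion follows because the integral over $[t/2,t]$ tends to zero.
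\end{proof}

The coefficient $\beta=\sqrt s$ of FISTA exceeds $\beta_+$ for all $0<s\le1/L$. Since $\beta_\pm/(s\sqrt L)\to1/2$ as $sL\to0$, the theorem also identifies the critical constant.

\begin{corollary}
Let $r\ge2$, $t_0>0$ and $\beta=c\,s\sqrt L$ with a fixed $c\ge0$. For all sufficiently small $sL$, equation~\eqref{eq:ode} has a divergent example if $c<1/2$, and it satisfies the bounds of Theorem~\ref{thm:ode}(b) if $c>1/2$.
\end{corollary}

\section{Gradient correction in FISTA}\label{sec:scheme}

We now turn to~\eqref{eq:scheme}, with $b_\pm$ as in~\eqref{eq:b}. Convexity is tested only at integer lags here, and the threshold is different.

\begin{theorem}\label{thm:scheme}
Let $0<s\le1/L$ and $r\ge2$.
\begin{itemize}
\item[(a)] If $0\le b\le b_-$, then~\eqref{eq:scheme} has a divergent example.
\item[(b)] Let $b_+<b\le1$. For all $f\in\F_L^1(\R^d)$ and $g\in\F^0(\R^d)$ whose sum has a minimizer $x^\star$, and all $k\ge1$,
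\[
\Phi(x_k)-\Phi(x^\star)\le\frac{r^2\|y_0-x^\star\|^2}{2sk(k+r)},\qquad
\sum_{i=0}^\infty(i+r)^2\|G_s(y_i)\|^2\le\frac{r^2\|y_0-x^\star\|^2}{s^2(2b-1-sL)}.
\]
In particular, $\min_{i\le k}\|G_s(y_i)\|^2=o(1/k^3)$.
\end{itemize}
\end{theorem}

\subsection{The divergent example}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}(a)]
Let $s=1$, $x=L^{1/3}$ and $\xi=2b-1$. We again use Lemma~\ref{lem:criterion}, starting with $\lambda=0$.

\medskip\noindent\textbf{(1) The fast rotation.}
Take the least $n\ge6$ with $d:=2\sin(\pi/n)\le x^2$. Concavity of the sine gives $\frac67x^2\le d\le x^2$. Put
\[
\omega_1=\frac{2\pi}n,\quad z=e^{i\pi/n},\quad\Delta=1-z^{-2}=\frac{id}z,\quad\rho_1=1,\quad\bar U_1=\frac L\Delta.
\]
Then $\Y(i\omega_1)=(1+b\Delta)/d^2$, and
\begin{equation}\label{eq:fast}
d^2\Pi_1^f=\frac L\Delta-(1-b)L,\qquad d^2\Pi_1^g=\Big(1-\frac L\Delta\Big)(1+b\Delta-d^2).
\end{equation}
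Let $\Sigma_1$ be the term $j=1$ of~\eqref{eq:Sigma}. Using $\Re\Delta=d^2/2$ and $\Re\Delta^2=-d^2(1-d^2/2)$, we find
\begin{equation}\label{eq:gain}
\Gamma:=\Sigma_1^f(1)+\Sigma_1^g(1)=\Re\big[\Delta(\Pi_1^f+\Pi_1^g)\big]=\frac12\big(L-\xi-(1-b)d^2\big).
\end{equation}
For either superscript, let $K$ be the distance from $d^2\Pi_1$ to the ray $\{cz:c\ge0\}$. We claim that
\begin{equation}\label{eq:lag}
\Sigma_1(k)\ge k\Sigma_1(1)-\frac K2k(k-1)\qquad(k\in\mathbb Z).
\end{equation}
Write $d^2\Pi_1=cz+E$ with $c\ge0$ and $|E|=K$. The part $cz$ contributes $cd^{-2}\big[\cos\frac\pi n-\cos\frac{(2k-1)\pi}n\big]$ to $\Sigma_1(k)$. This is nonnegative and vanishes at $k=1$. The contribution of $E$ vanishes at $k=0$ and has second difference $\Re(Ez^{-2k})\ge-K$. After adding $\frac K2k(k-1)$ it is a convex sequence, so it lies above the line through its values at $0$ and $1$. This proves~\eqref{eq:lag}.

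\medskip\noindent\textbf{(2) The weight of the slow rotation.}
We claim that some $\rho_0>0$ satisfies
\begin{equation}\label{eq:rho}
0<\Gamma-\frac{\rho_0\xi}2<\rho_0-K^f-K^g.
\end{equation}
If $-1\le\xi\le0$, then $d^2\le L$ gives $2\Gamma\ge bL-\xi>0$, and every large $\rho_0$ works. If $\xi>0$, it suffices to prove $2\Gamma>\xi(K^f+K^g)$ and to take $\rho_0$ slightly below $2\Gamma/\xi$.

In this case $\frac12<b<1$. From~\eqref{eq:fast} we get $K^f\le L/d+L/2$ and
\[
\frac{d^2\Pi_1^g}z=\big(1-(1-b)d^2-bL\big)\cos\frac\pi n+i\Big[\frac Ld+d\Big(b-\frac12+\frac{(1-b)d^2}2+\frac{bL}2-L\Big)\Big].
\]
Since $d,L\le1$, the real part is nonnegative and the imaginary part lies in $[0,L/d+d/2]$. Therefore
\[
K^f+K^g\le\frac{2L}d+\frac L2+\frac d2\le\frac{10}3x.
\]
The hypothesis $b\le b_-$ means $L\ge\xi(1+8x)$. Hence~\eqref{eq:gain} gives
\[
2\Gamma+\xi\ge L\Big(1-\frac x2\Big)\ge\xi(1+8x)\Big(1-\frac x2\Big)\ge\xi\Big(1+\frac72x\Big),
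\]
and the claim follows.

\medskip\noindent\textbf{(3) Positivity.}
Write~\eqref{eq:rho} as $0<2c_1<2c_2$, and define $\alpha\in(0,1)$ by $\rho_0\alpha=K^f+c_2$. Then $\rho_0(1-\alpha)=K^g+c_2$. Take $\omega_0=\omega_1/N$ for an integer $N$, and $\bar U_0=\alpha+i\omega_0\eta$ with $\eta$ real. We have $\omega_0^2\Y(i\omega_0)=1+ib\omega_0+O(\omega_0^2)$. So as $N\to\infty$, the terms $j=0$ of $\Sigma^f(k)$ and $\Sigma^g(k)$ tend to
\[
\rho_0\Big[\frac{\alpha k^2}2-(\alpha b+\eta)k\Big]\quad\text{and}\quad
\rho_0\Big[\frac{(1-\alpha)k^2}2-\big((1-\alpha)b-\eta\big)k\Big].
\]
The limits of $\Sigma^f(1)$ and $\Sigma^g(1)$ add up to $2c_1$. Choose $\eta$ so that both equal $c_1$. By~\eqref{eq:lag}, the limits of $\Sigma^f(k)$ and $\Sigma^g(k)$ are then at least
\[
c_1k+\frac{c_2}2k(k-1),
\]
which is positive for every integer $k\ne0$.

For $|k|\le nN/2$ and large $N$, the slow cosine term is at least $ck^2$ and the remaining terms are $O(1+|k|)$, uniformly in $N$. As in Section~\ref{sec:lower}, we can thus fix $N$ such that $\Sigma^f(k),\Sigma^g(k)>0$ for $0<|k|\le nN/2$. These finitely many strict inequalities persist for some $\lambda>0$. Each sequence $\Sigma$ has period $nN$ and mean value $M$, so Lemma~\ref{lem:criterion} applies.
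\end{proof}

\subsection{The discrete Lyapunov function}

Part (b) adapts the proof of~\cite[Theorem 5.1]{LSY}. It rests on their pivotal inequality~\cite[Lemma 3.1]{LSY}: for $f\in\F_L^1(\R^d)$, $g\in\F^0(\R^d)$, $0<s\le1/L$ and all $x,y$,
\begin{equation}\label{eq:pivot}
\Phi(P_s(y))\le\Phi(x)+\inner{G_s(y),y-x}-\Big(s-\frac{s^2L}2\Big)\|G_s(y)\|^2.
\end{equation}
In this subsection $G_k$ denotes $G_s(y_k)$. Put $e_k=\Phi(x_k)-\Phi(x^\star)$, $c_k=s(k+r+1-b)$ and
\begin{align*}
Z_k&=k(y_k-y_{k-1}+bsG_{k-1})+r(y_k-x^\star),\\
\E(k)&=kc_k\Big(e_k+\frac{(1-b)s}2\|G_{k-1}\|^2\Big)+\frac12\|Z_k\|^2.
\end{align*}
Terms multiplied by $k$ are absent when $k=0$.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}(b)]
The recursion~\eqref{eq:scheme} gives $Z_{k+1}=Z_k-c_kG_k$. Apply~\eqref{eq:pivot} at $y=y_k$ with $x=x_k$ and with $x=x^\star$, and add the results with weights $k$ and $r$:
\[
(k+r)e_{k+1}-ke_k\le\inner{G_k,Z_k}+k(1-b)s\inner{G_k,G_{k-1}}-(k+r)\Big(s-\frac{s^2L}2\Big)\|G_k\|^2.
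\]
Multiply by $c_k$, and use $2\inner{G_k,G_{k-1}}\le\|G_k\|^2+\|G_{k-1}\|^2$ and $(k+1)c_{k+1}\le(k+r)c_k$. This yields
\begin{align*}
\E(k+1)-\E(k)&\le-\frac{sc_k}2\big[(k+r)(2b-1-sL)+(r-1)(1-b)\big]\|G_k\|^2\\
&\le-\frac{s^2(k+r)^2}2(2b-1-sL)\|G_k\|^2.
\end{align*}
Both bounds follow by summation, since $\E(0)=\frac{r^2}2\|y_0-x^\star\|^2$. The tail of the series from $\lfloor k/2\rfloor$ to $k$ gives the last assertion.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

For a true gradient, the correction in the high-resolution equation improves a rate. For the proximal subgradient it is needed for convergence, and its critical size is $(\frac12+o(1))s\sqrt L$ as $sL\to0$. In the discrete scheme, the weight of the correction in~\cite{LSY} can be lowered from $1$ to anything above $(1+sL)/2$, and further improvement is limited to $O((sL)^{4/3})$.

We have not found the exact thresholds at a fixed step size. At $s=1/L$, for example, the equation has a divergent example for $\beta\le\frac25\sqrt s$ and has both rates for $\beta>\sqrt{s/2}$, and the interval between them is open. We also do not know whether five dimensions are necessary. Finally, the examples do not cover the Lasso: for quadratic $f$ and $s<1/L$, the map $G_s$ is a gradient in a fixed metric and the smooth theory applies~\cite{PSB,OJ}. It would be useful to know the threshold for the $\ell_1$ penalty combined with a nonquadratic loss.

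\end{document}
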